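# Class-Selective Rejection in Several Stages: The Price of Deciding from Scores Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-selective rejection is studied for recognisers that work in stages and cannot recover a rejected class, such as cascades and beam search. The classes follow an arbitrary hidden Markov model with known likelihoods, lists may be empty, and the cost is the average number of surviving classes. Let $e^*$ be the least error rate of any such rule at a given cost, and let $\ell=\ln(1/e^*)$. First, it is shown that keeping the most probable classes can give an error rate near 1 when $e^*$ is near 0. Then, two subtractive rules that never look ahead are defined. Each is tuned to the same cost as the optimum rule by randomising between two parameter settings. The first has error rate at most $e^*(1+\ell)$. The second evaluates only the successors of surviving classes and has error rate at most $e^*(1+\ell+\ell^2/2)$. Neither bound depends on the number of classes or stages. Finally, both rules are proven optimum in the worst case. The first is exactly optimum among rules that see the measurements only through the likelihoods. The second is optimum up to a factor $1+o(1)$, as $e^*\to0$, among rules that see only the likelihoods of their survivors.

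**CR Categories and Subject Descriptors:** I.5.1 [Pattern Recognition]: Models; I.5.2 [Pattern Recognition]: Design Methodology; I.2.8 [Artificial Intelligence]: Search.

**Key Words:** class-selective rejection, pre-classification, cascade, beam search, list decoding.

## Contents

1. Introduction
2. A Condition That Is No Longer Necessary
3. Subtractive Decision Rules
4. Upper-bounds
5. Examples
6. Implications
7. Conclusion

## 1 Introduction

Given the posterior probabilities of a pattern, the Bayes rule selects the best class, and Chow's rule may instead reject the pattern [2]. Ha allowed any nonempty subset of classes and minimised the error rate $e$ for a given average number of classes $\bar n$ [1]. The optimum rule keeps the classes whose posterior probability exceeds a threshold $t$, or the best class if there are none. The same threshold appears in list decoding [3] and underlies set-valued classification [4, 5].

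An application proposed in [1] is pre-classification, in which the selected classes are passed to a later stage. Cascades, speech and handwriting recognisers, and breadth-first decoders repeat this step many times. This report asks how near the optimum $e-\bar n$ curve of the whole process can be approached without planning ahead.

Consider $L$ stages. At stage $k$ the true class $Y_k$ lies in a finite set, and a finite-valued measurement $X_k$ is made.¹ Write $x^k=(x_1,\dots,x_k)$ and $p_k=P(X^k=x^k)$, and let $Y_0$ be a fixed root. The *scores* of stage $k$ are

$$K_k(u,v)=P(Y_k=v,\,X_k=x_k\mid Y_{k-1}=u,\,X^{k-1}=x^{k-1}).\tag{1}$$

We assume that conditioning also on $Y_1,\dots,Y_{k-2}$ does not change (1). This covers hidden Markov models. It covers *fixed-class problems*, where $Y_k=Y$ for all $k\ge1$ and the measurements are arbitrarily dependent. It also covers arbitrary *string problems*, where $Y_k$ is the prefix of length $k$.

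A *rule* $A$ chooses a list $A_k$ of survivors as a function of $x^k$ and an independent random seed. Here $A_0=\{Y_0\}$, and each $v\in A_k$ must have $K_k(u,v)>0$ for some $u\in A_{k-1}$. At the end the rule outputs a set $O\subseteq A_L$ with $|O|\le n_0$. The limit $n_0\ge1$ is fixed throughout: $n_0=1$ means recognition, and $n_0=\infty$ means pure pre-classification. Define

$$e(A)=1-P(Y_k\in A_k\text{ for all }k,\ Y_L\in O),\tag{2}$$

$$W(A)=\sum_{k=1}^L E|A_k|,\qquad \bar n(A)=W(A)/L.\tag{3}$$

We call $W$ the *work*. Empty lists are allowed and count as errors, so padding them with a dummy class would add at most $e$ to $\bar n$. The criterion of [1] becomes

$$e^*(\bar n)=\min\{e(B):\bar n(B)\le\bar n\}.\tag{4}$$

A rule attaining (4) may use the raw measurements and the whole model to foresee what each class will cost later. Practical rules use less. We call a rule *score-driven* if its decisions up to stage $k$ depend on the measurements only through the matrices $K_1,\dots,K_k$. We call it *survivor-driven* if it sees only the rows $K_j(u,\cdot)$ with $u\in A_{j-1}$. The second restriction applies whenever classes are rejected in order to avoid evaluating them.

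With one stage, neither restriction costs anything. With many stages, we determine what they cost. The table gives the best error rate attainable at the same $\bar n$, in the worst case over problems with $e^*(\bar n)\le\varepsilon$. Here $0<\varepsilon<1$ and $\ell=\ln(1/\varepsilon)$.

| Rules allowed | Worst-case error rate |
|---|---|
| those that keep the most probable classes | $1$ |
| survivor-driven | at most $\varepsilon(1+\ell+\ell^2/2)$, and asymptotic to this as $\varepsilon\to0$ |
| score-driven | exactly $\varepsilon(1+\ell)$ |

The usual practice is to repeat a single-stage rule, as in beam search [6] and the T-algorithm [7]. Duran-Martin justifies keeping the most probable paths for a single step [8]. Blanchard and Geman optimise hierarchies of tests that never miss the true class [9]. Weiss and Taskar learn cascades and bound their generalisation error [10]. We know of no earlier comparison with the optimum (4) that is uniform in the number of stages and holds at equal cost.

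Several ingredients are borrowed. Subtracting a common amount from all retained weights is the idea of Misra and Gries [11]. The closest use of it known to us is by Cedillo Vayson de Pradenne and Cotler [12]. They compress matrix product states with a relative error independent of the chain length, using an enlarged bond dimension. For strings, our first rule thresholds a sum of reciprocal probabilities, which is the slenderness cost used for best-first search by Orseau, Hutter and Lelis [13]. The exponential randomisation in Section 4 comes from the rent-or-buy problem [14]. The function $\varepsilon(1+\ell)$ is also familiar from prophet inequalities [15].

Section 2 shows that ranking by posterior probability fails. Section 3 defines the two rules, and Section 4 bounds their error rates. Section 5 proves the matching lower bounds. Sections 6 and 7 discuss the results.

¹ No bound depends on the number of values. With densities, sums over measurements become integrals and minima over rules become infima.

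## 2 A Condition That Is No Longer Necessary

Theorem 1 of [1] states that an optimum single-stage rule selects the classes of highest posterior probability. Call a rule a *ranking rule* if it never keeps a class $v$ while omitting one of larger posterior probability $P(Y_k=\cdot\mid x^k)$. The threshold, top-$n$ and constant risk rules of [1] all select in this way.

**Theorem 1** *For every $\varepsilon\in(0,1)$ and $\Lambda<\infty$, there is a Markov chain of classes with $e^*(2)\le\varepsilon$ for which every ranking rule with $\bar n\le\Lambda$ has error rate at least $1-\varepsilon$.*

**Proof:**

The measurements are constant. Let $\delta=\varepsilon/(2M)$. There are $M$ absorbing classes, each of initial probability $\delta$. With the remaining probability, the $Y_k$ are drawn independently from two further classes $\{a,b\}$, with $b$ having probability $\delta$. Keeping $\{a,b\}$ and finally outputting $a$ gives error rate at most $\varepsilon/2+\delta\le\varepsilon$.

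At each stage $b$ is less probable than every absorbing class. A ranking rule that keeps $b$ therefore keeps more than $M$ classes. By Markov's inequality, it keeps $b$ at $L/2$ or more stages with probability at most $2\Lambda/M$. Its probability of success is thus at most

$$2\Lambda/M+\varepsilon/2+(1-\delta)^{L/2}.$$

This is below $\varepsilon$ if $M$, and then $L$, are large enough. ∎

## 3 Subtractive Decision Rules

In the example above, the absorbing classes fill the list at every stage but can be lost only once. The rules below charge each class for the time it has spent on the list.

### 3.1 A Score-Driven Rule

**Rule 1**, denoted $A^t$, has a threshold $t>0$. Starting from $c_0(Y_0)=1$, it computes

$$a_k(v)=\sum_u c_{k-1}(u)K_k(u,v),\qquad c_k(v)=\max\{a_k(v)-t\,p_k,\ 0\}.\tag{5}$$

It keeps $A_k=\{v:c_k(v)>0\}$. Its output $O$ consists of the $n_0$ survivors of largest $c_L$, or of all survivors if there are fewer.

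**Remarks:** For $L=1$, the survivors are those of the rule of [1], without its fallback to the best class. In a fixed-class or string problem, let $P_j$ be the posterior probability at stage $j$ of a class, or of its prefix. Induction on (5) shows that the class survives stage $k$ exactly when

$$\frac1{P_1}+\dots+\frac1{P_k}<\frac1t.\tag{6}$$

For functions of $(v,x^k)$, write $\langle f,g\rangle=\sum_{x^k}\sum_v fg$. Since (1) is a probability distribution in $(v,x_k)$,

$$\langle a_k,1\rangle=\langle c_{k-1},1\rangle.\tag{7}$$

Define

$$D(t)=1-\langle c_L,\mathbf 1_O\rangle.\tag{8}$$

For a deterministic rule $B$ with output $O_B$, put $\beta_L=\mathbf 1_{O_B}$ and

$$\beta_{k-1}(u)=\mathbf 1_{B_{k-1}}(u)\sum_{x_k}\sum_vK_k(u,v)\beta_k(v).\tag{9}$$

Thus $\beta_k(v)$ is the probability that $B$ makes no error from stage $k$ onwards, given $Y_k=v$ and $x^k$. In particular $\beta_0=1-e(B)$. Since $\beta_k\le\mathbf 1_{B_k}$, the *discounted work*

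$$\widetilde W(B)=\sum_{k=1}^L\langle p_k,\beta_k\rangle\tag{10}$$

is at most $W(B)$. Rule 1 is exactly optimum for this modified cost.

**Theorem 2** *For every $t>0$,*

$$D(t)=e(A^t)+t\widetilde W(A^t)=\min_B\,[\,e(B)+t\widetilde W(B)\,],\tag{11}$$

*where $B$ ranges over the deterministic rules. Moreover,*

$$t\,W(A^t)\le1-\langle c_L,1\rangle\le D(t).\tag{12}$$

**Proof:**

Fix $B$. From $c_k\ge a_k-tp_k$ and (9),

$$\langle c_k,\beta_k\rangle\ \ge\ \langle a_k,\beta_k\rangle-t\langle p_k,\beta_k\rangle\ \ge\ \langle c_{k-1},\beta_{k-1}\rangle-t\langle p_k,\beta_k\rangle.\tag{13}$$

The choice of $O$ gives $1-D(t)\ge\langle c_L,\beta_L\rangle$. Summing (13) over $k$ yields

$$1-D(t)\ge1-e(B)-t\widetilde W(B).$$

Now let $B=A^t$. The first inequality in (13) is an equality, because $\beta_k$ vanishes off $A_k$ and $c_k=a_k-tp_k$ on $A_k$. So is the second, because $c_{k-1}$ vanishes off $A_{k-1}$. Also $\beta_L=\mathbf 1_O$. This proves (11).

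At stage $k$ each survivor loses the weight $tp_k$, and no class gains weight. By (7),

$$\langle c_k,1\rangle\le\langle c_{k-1},1\rangle-tE|A_k|.$$

Summing over $k$ gives the first inequality in (12). The second follows from (8). ∎

It is convenient to put $\theta=1/t$ and

$$G(\theta)=\theta D(1/\theta)=\min_B\,[\,\theta e(B)+\widetilde W(B)\,],\qquad G(0)=0.\tag{14}$$

The rule that rejects everything shows that $0\le G(\theta)\le\theta$. Hence $G$ is continuous, concave and piecewise linear on $[0,\infty)$. The line belonging to $A^{1/\theta}$ supports it at $\theta$. Therefore, except at finitely many $\theta$,

$$e(A^{1/\theta})=G'(\theta),\qquad W(A^{1/\theta})\le G(\theta).\tag{15}$$

Averaging over the seed, every rule $B$, randomised or not, satisfies

$$G(\theta)\le\theta e(B)+W(B)\qquad\text{for all }\theta\ge0.\tag{16}$$

### 3.2 A Survivor-Driven Rule

Rule 1 needs $p_k$, which is a sum over all classes, including the rejected ones. We now replace it by the corresponding sum over the successors of the survivors.

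Starting from $\hat c_0(Y_0)=f_0(Y_0)=1$, compute

$$z_k=\sum_{u,v}f_{k-1}(u)K_k(u,v),\qquad \hat c_k(v)=\max\Big\{\sum_u\hat c_{k-1}(u)K_k(u,v)-t\,z_k,\ 0\Big\},\tag{17}$$

$$\hat A_k=\{v:\hat c_k(v)>0\},\qquad f_k(v)=\mathbf 1_{\hat A_k}(v)\sum_uf_{k-1}(u)K_k(u,v).\tag{18}$$

Output the $n_0$ survivors of largest $f_L$, or all survivors if there are fewer. Call this rule $\hat A^t$.

Such a rule may keep working long after it has lost the true class, so we add a cap $h\ge0$. **Rule 2**, denoted $\hat A^{t,h}$, follows $\hat A^t$ as long as $|\hat A_1|+\dots+|\hat A_k|\le h$. It rejects everything from the first stage at which this fails.

Rule 2 is survivor-driven. It is also unchanged if all scores of a stage are multiplied by a common positive factor.

**Lemma 1** *Let $t=1/\theta$, let $S=\sum_k|\hat A_k|$, and let $\mathcal C$ be the event that $\hat A^t$ makes no error. Then*

$$e(\hat A^t)\le e(A^t),\qquad E[S\,\mathbf 1_{\mathcal C}]\le G(\theta).\tag{19}$$

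**Proof:**

By (17) and (18),

$$z_k=P(X^k=x^k,\ Y_j\in\hat A_j\text{ for all }j<k)\le p_k.$$

Induction gives $\hat c_k\ge c_k$, and so $\hat A_k\supseteq A_k$. The number $f_L(v)$ is the probability that $X^L=x^L$, $Y_L=v$ and the true class has survived every stage. The output of $\hat A^t$ is thus the best one possible for its lists. Since these lists contain those of $A^t$, the first inequality follows.

The argument for (12), with $z_k$ in place of $p_k$, gives

$$t\,E[S\,\mathbf 1_{\mathcal C}]\le t\sum_k\sum_{x^k}z_k|\hat A_k|\le1-\langle\hat c_L,1\rangle\le1-\langle c_L,1\rangle\le D(t).$$

Dividing by $t$ gives the second inequality. ∎

## 4 Upper-bounds

The two rules are treated together by means of the functions

$$F_1(R)=1-\exp(-R),\qquad F_2(R)=1-(1+R)\exp(-R).\tag{20}$$

### 4.1 An upper-bound of $e+\kappa W$

Fix a price $\kappa>0$ per unit of work and a number $R>0$. Draw the parameters once, before the first stage, as follows.

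- *Rule 1:* draw $r\in(0,R)$ with density $\exp(r-R)/F_1(R)$. Set $t=\kappa/r$.
- *Rule 2:* draw $(\alpha,r)$ from the triangle $0<\alpha<r<R$ with density $\exp(\alpha-R)/F_2(R)$. Set $t=2\kappa/r^2$ and $h=\alpha/\kappa$.

Both densities integrate to 1, and neither depends on the problem.

**Theorem 3** *Let $\nu\in\{1,2\}$, and let $A$ be Rule $\nu$ with these random parameters. Then every rule $B$ satisfies*

$$F_\nu(R)\,[\,e(A)+\kappa W(A)\,]\le\frac{R^\nu}{\nu!}\,e(B)+\kappa W(B).\tag{21}$$

**Proof:**

In both cases $1/t=\theta(r)=r^\nu/(\nu!\,\kappa)$. Put $g(r)=\kappa G(\theta(r))$. Then $g(0)=0$ and $g'(r)=r^{\nu-1}G'(\theta(r))$. By (16),

$$\int_0^R\exp(r-R)\,[g'(r)+g(r)]\,dr=g(R)\le\frac{R^\nu}{\nu!}e(B)+\kappa W(B).\tag{22}$$

It remains to bound the left side of (21) by this integral.

For $\nu=1$, (15) gives $e(A^t)+\kappa W(A^t)\le g'(r)+g(r)$ for almost every $r$, which suffices.

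For $\nu=2$, fix $r$ and run the uncapped rule $\hat A^t$. Put $s=\kappa S$ on $\mathcal C$ and $s=\infty$ otherwise. If $s\le\alpha$, the capped rule makes no error and has work $s/\kappa$. In all cases its work is at most $\alpha/\kappa$. Its error indicator plus $\kappa$ times its work is therefore at most $\mathbf 1\{\alpha<s\}+\min(\alpha,s)$.

Since $\alpha\exp(\alpha)$ is a primitive of $(1+\alpha)\exp(\alpha)$,

$$\int_0^r\exp(\alpha)\,[\mathbf 1\{\alpha<s\}+\min(\alpha,s)]\,d\alpha=\exp(r)\min(r,s).\tag{23}$$

By Lemma 1 and (15), for almost every $r$,

$$E\min(r,s)\le r\,e(\hat A^t)+\kappa E[S\mathbf 1_{\mathcal C}]\le rG'(\theta(r))+\kappa G(\theta(r))=g'(r)+g(r).$$

Take expectations in (23), multiply by $\exp(-R)$, and integrate over $r$. This gives the required bound. ∎

**Remark:** Taking $R^\nu/\nu!=1$ shows that, with no tuning, $e+\kappa W$ is within a factor $1.59$ of its minimum for Rule 1, and within a factor $2.43$ for Rule 2.

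### 4.2 Upper-bounds of the $e-\bar n$ curve

As in [1], the parameters can be tuned to meet a prescribed average number of classes. Let $e_\nu(\bar n)$ be the least error rate of Rule $\nu$, over all distributions of its parameters, subject to an average of at most $\bar n$ classes.

There are finitely many deterministic rules, and $t=1$ rejects everything. Hence $e_\nu$ is a convex, non-increasing polygonal function on $[0,\infty)$. Each of its values is attained by randomising between two parameter settings.

**Theorem 4** *Consider any problem satisfying the assumptions of Section 1. Write $e^*=e^*(\bar n)$ and $\ell=\ln(1/e^*)$. Then*

$$e_1(\bar n)\le e^*(1+\ell),\qquad e_2(\bar n)\le e^*\Big(1+\ell+\frac{\ell^2}{2}\Big),\tag{24}$$

*where both bounds are read as 0 if $e^*=0$. More generally, if $\lambda\ge1$, $R>0$ and $\lambda F_\nu(R)\le1$, then*

$$e_\nu(\lambda\bar n)\le1-\lambda F_\nu(R)+\lambda\frac{R^\nu}{\nu!}\,e^*.\tag{25}$$

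**Proof:**

Put $w=L\bar n$, $e_0=e_\nu(\lambda\bar n)$ and $F=F_\nu(R)$. A supporting line of $e_\nu$ at $\lambda\bar n$ provides a price $\kappa\ge0$ such that

$$e_0+\kappa\lambda w\le e(A)+\kappa W(A)\tag{26}$$

whenever $A$ is Rule $\nu$ with any distribution of parameters. Let $y=\kappa\lambda w$. Rejecting everything in (26) shows that $y\le1-e_0$.

Apply Theorem 3 with a rule $B$ attaining (4). Together with (26), it gives

$$F\,(e_0+y)\le\frac{R^\nu}{\nu!}e^*+\frac y\lambda.$$

If $\kappa=0$, the same inequality follows by letting the price in Theorem 3 tend to 0. Multiplying by $\lambda$ and using $\lambda F\le1$, we get

$$\lambda Fe_0\le\lambda\frac{R^\nu}{\nu!}e^*+(1-\lambda F)\,y\le\lambda\frac{R^\nu}{\nu!}e^*+(1-\lambda F)(1-e_0).$$

This rearranges to (25).

For $0<e^*<1$, take $\lambda=1$ and $R=\ell$ to obtain (24). For $e^*=0$, let $R\to\infty$. For $e^*=1$ there is nothing to prove. ∎

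**Remarks:** For $\lambda>1$, choosing $F_\nu(R)=1/\lambda$ removes the logarithms. For instance,

$$e_1(2\bar n)\le1.39\,e^*(\bar n),\qquad e_2(2\bar n)\le2.82\,e^*(\bar n).$$

For Rule 1, the choice $R=\min\{\ell,\ln\frac\lambda{\lambda-1}\}$ gives $e_1(\lambda\bar n)\le\Psi_\lambda(e^*)$, where

$$\Psi_\lambda(\varepsilon)=\begin{cases}\lambda\varepsilon\ln\dfrac{\lambda}{\lambda-1},&\varepsilon\le1-1/\lambda,\\[2mm]1-\lambda+\lambda\varepsilon\Big(1+\ln\dfrac1\varepsilon\Big),&\varepsilon>1-1/\lambda.\end{cases}\tag{27}$$

The bounds (24) and (27) are non-decreasing in the optimum error rate.

## 5 Examples

One family of fixed-class problems gives both lower bounds. They apply even to randomised rules designed with full knowledge of the model.

### 5.1 A Two-Group Problem

The classes of a first group are tested one at a time. Their order is visible in the first measurement but not in the scores. An unrestricted rule can thus discard at once the classes that would wait longest, while a score-driven rule cannot identify them.

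A survivor-driven rule has a further handicap. It does not notice when a rejected class passes its test, and so it goes on to waste work on a second group.

**Lemma 2** *Let $0<\varepsilon<\mu<1$ and $\eta>0$. Put $q=1-\mu$ and $\rho=\ln(\mu/\varepsilon)$. There are a fixed-class problem, a price $\kappa>0$ with $\kappa L\le\eta$, and a rule $B$ such that, for every $n_0$:*

*(a) $e(B)\le\varepsilon$ and $\kappa W(B)\le1-\varepsilon\,[\,1+\rho+q(1+\rho+\rho^2/2)\,]+\eta$;*

*(b) every score-driven rule has $e+\kappa W\ge\mu-\eta$;*

*(c) every survivor-driven rule has $e+\kappa W\ge1-\eta$.*

**Proof:**

*Construction.* On $[0,\mu]$ define

$$\varphi(s)=qs\Big(1+\ln\frac\mu s\Big),\qquad\Phi(s)=s+\varphi(s),\tag{28}$$

with $\varphi(0)=0$. Both functions are increasing and concave, and

$$\Phi'(s)=1+q\ln(\mu/s),\qquad\varphi(\mu)=q\mu,\qquad\Phi(\mu)+q^2=1.\tag{29}$$

Group I has $M$ classes, each of prior probability $\mu/M$. Group II has $M'$ classes, each of prior probability $q/M'$. For $j=1,\dots,M$, put

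$$m_j=M-j+1,\quad s_j=\frac{\mu m_j}M,\quad\Delta_j=\Phi(s_j)-\Phi\Big(s_j-\frac\mu M\Big),\quad d_j=\frac{\Delta_j}{m_j(q+s_j)}.\tag{30}$$

By concavity, $0<\Delta_1\le\dots\le\Delta_M$. Let $\delta=\kappa M'/q$ and $L'=\lceil\sqrt{M'}/\delta\rceil$.

Draw the following independently of each other and of the class $Y$:

- a uniform ordering $\sigma$ of group I;
- uniform variables $U_1,\dots,U_M\in\{1,\dots,Q\}$;
- an integer $T\ge1$ with $P(T>b)=(1-\delta)^b$ for $b=0,1,\dots$

The measurements come in three parts.

1. The first measurement is $\sigma$.
2. Rounds $j=1,\dots,M$ follow. Round $j$ has $\lceil d_j/\kappa\rceil$ blank stages and then one test stage. The test shows 1 if $Y=\sigma(j)$, and $U_j$ otherwise. It is *positive* if it shows 1.
3. A last phase has $L'$ stages. If $Y$ is in group II and $T<L'$, stage $T+1$ of this phase displays $Y$. All its other stages are blank.

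The scores of the first stage do not depend on $\sigma$. At test $j$, class $\sigma(j)$ has score 1 if the test is positive and 0 otherwise. Every other class has score $1/Q$ in either case.

Choose $M'$ large, then $M$ large, and finally $Q$ large and $\kappa$ small. Write $o(1)$ for terms made arbitrarily small in this way. Let $L_1=L-L'$. Since $\Delta_j\le\Phi(\mu/M)\le(2+\ln M)/M$,

$$\kappa L_1\le\frac{(2+\ln M)(1+\ln M)}{qM}+\kappa(2M+1),\qquad\kappa L'\le\frac q{\sqrt{M'}}+\kappa.$$

Also $(1-\delta)^{L'}\le\exp(-\sqrt{M'})$. Hence

$$\kappa M'L_1,\quad\kappa L,\quad\delta,\quad(1-\delta)^{L'},\quad M/Q\quad\text{are all }o(1).\tag{31}$$

*Proof of (a).* Before choosing the parameters, fix $\varepsilon'<\varepsilon$ close to $\varepsilon$. Let $J=\lfloor\varepsilon'M/\mu\rfloor$. Rule $B$ rejects the last $J$ classes of $\sigma$ at the first stage, and drops any class whose test is negative. At the first positive test or display, it drops all classes except the one indicated. It outputs that class if it is still on the list. Then

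$$e(B)\le\varepsilon'+M/Q+(1-\delta)^{L'}\le\varepsilon.$$

Round $j$ is reached without a positive test with probability at most $q+s_j$. In that case $B$ holds $\max(m_j-J,0)$ classes of group I.

In the last phase, $B$ holds all of group II only if $Y$ belongs to it, and for at most $1/\delta$ stages on average. This contributes at most $q\kappa M'/\delta=q^2$ to $\kappa W(B)$.

All remaining work, including the rounding of $d_j/\kappa$, contributes at most $\kappa M'L_1+\kappa L+\kappa M(2M+1)=o(1)$. Therefore

$$\kappa W(B)\le\sum_{j\le M-J}\Delta_j\Big(1-\frac J{m_j}\Big)+q^2+o(1)=\int_{\varepsilon'}^\mu\Big(1-\frac{\varepsilon'}s\Big)\Phi'(s)\,ds+q^2+o(1).$$

At $\varepsilon'=\varepsilon$, the integral equals $\Phi(\mu)-\Phi(\varepsilon)-\varepsilon(\rho+q\rho^2/2)$, and $\Phi(\varepsilon)=\varepsilon+q\varepsilon(1+\rho)$. Statement (a) follows from (29) and continuity in $\varepsilon'$.

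*Proof of (b).* It suffices to treat a deterministic score-driven rule. Condition throughout on the event that no $U_j$ equals 1. This event is independent of $(Y,\sigma,T)$ and has probability $1-o(1)$. As error and work are non-negative, it is enough to prove the bounds conditionally.

For each $\sigma$, define the *null run* as the run of the rule in which every test is negative and the last phase is blank. Let $n_j$ be the number of survivors from group I just before test $j$ in this run. Let $\xi_j=1$ if $\sigma(j)$ is one of them, and $\xi_j=0$ otherwise.

These survivors are determined by $\sigma(1),\dots,\sigma(j-1)$. They all lie among the $m_j$ untested classes, since tested classes have received score 0. Hence $E\xi_j=En_j/m_j$.

Given $\sigma$, the actual run agrees with the null run before test $j$ whenever $Y\notin\{\sigma(1),\dots,\sigma(j-1)\}$. This has probability $q+s_j$. Lists in a fixed-class problem can only shrink. The blank stages of round $j$ therefore contribute to $\kappa W$ at least

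$$(q+s_j)\,d_j\,En_j=\Delta_jE\xi_j.$$

Let $\pi=(\mu/M)\,\#\{j:\xi_j=0\}$. Because the $\Delta_j$ are non-decreasing,

$$\sum_j\xi_j\Delta_j\ge\Phi(\mu)-\Phi(\pi).$$

If $Y=\sigma(j)$ and $\xi_j=0$, the rule has rejected the true class before its test. Given $\sigma$, this has probability $\pi$. The errors on group I and the work before the last phase thus contribute to $e+\kappa W$ at least

$$E[\pi+\Phi(\mu)-\Phi(\pi)]=\Phi(\mu)-E\varphi(\pi).\tag{32}$$

Since $\varphi(\pi)\le q\mu$, this is at least $\mu$. This proves (b).

*Proof of (c).* Now let the rule be survivor-driven, and fix $\sigma$. Suppose that $Y=\sigma(j)$ and $\xi_j=0$. Every survivor has score $1/Q$ at test $j$, exactly as in the null run. So, with probability $\pi$, the class is in group I and the rule follows the null run to the end. If $Y$ is in group II, the rule follows the null run until the display.

Let class $i$ of group II survive $b_i$ stages of the last phase in the null run, and put $y_i=(1-\delta)^{b_i}$. If $Y=i$, $b_i<L'$ and $T>b_i$, an error occurs. Class $i$ thus contributes at least $(q/M')\,[y_i-(1-\delta)^{L'}]$ to the error rate. Its expected work in the last phase is at least

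$$\pi b_i+q\,E\min(T,b_i)=\pi b_i+q(1-y_i)/\delta.$$

Recall that $\kappa=q\delta/M'$. The errors on group II and the work of the last phase contribute to $e+\kappa W$ at least

$$\frac1{M'}\sum_i\big[\,q^2+q(\mu y_i+\pi\delta b_i)\,\big]-(1-\delta)^{L'}.\tag{33}$$

We have $\delta b_i\ge(1-\delta)\ln(1/y_i)$. For $0<y\le1$, we also have

$$\mu y+\pi\ln(1/y)\ge\pi\big(1+\ln(\mu/\pi)\big),$$

since for $\pi>0$ the left side is least at $y=\pi/\mu$, and for $\pi=0$ the right side is 0. Hence (33) is at least $q^2+\varphi(\pi)-\delta-(1-\delta)^{L'}$.

Average over $\sigma$ and add (32). The terms in $\varphi(\pi)$ cancel, leaving $\Phi(\mu)+q^2-o(1)=1-o(1)$. ∎

### 5.2 Comparison with Other Rules

**Theorem 5** *Let $0<\varepsilon<1$ and $\ell=\ln(1/\varepsilon)$.*

*(i) For every $\lambda\ge1$ and $\gamma>0$, there are a fixed-class problem and a value $\bar n$ with $e^*(\bar n)\le\varepsilon$ such that every score-driven rule $A$ with $\bar n(A)\le\lambda\bar n$ has*

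$$e(A)\ge\Psi_\lambda(\varepsilon)-\gamma.$$

*(ii) If $\ell>1$, there are a fixed-class problem and a value $\bar n$ with $e^*(\bar n)\le\varepsilon$ such that every survivor-driven rule $A$ with $\bar n(A)\le\bar n$ has*

$$e(A)\ge\frac\varepsilon2\Big(1-\frac1\ell\Big)(\ell-\ln\ell)^2.$$

**Remarks:** By (i), the bound (27) is exact for every $\lambda$ and $\varepsilon$. As $\varepsilon\to0$, the bound in (ii) and the second bound in (24) are both asymptotic to $\varepsilon\ell^2/2$. Together with Theorem 1, this establishes the table of Section 1.

**Proof:**

(i) Put $\varepsilon_0=\max\{\varepsilon,1-1/\lambda\}$ and $\omega=\varepsilon/\varepsilon_0$. Take the problem of Lemma 2 with $\varepsilon_0$ in place of $\varepsilon$. Modify it so that, independently with probability $1-\omega$, the first measurement displays $Y$ and all later ones are blank. In that case $B$ keeps and outputs only $Y$. Let $\bar n=\bar n(B)$. Then $e(B)\le\varepsilon$ and

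$$\kappa W(B)\le\omega\big[1-\varepsilon_0(1+\ln(\mu/\varepsilon_0))\big]+2\eta.$$

Conditionally on there being no initial display, a score-driven rule $A$ acts as a score-driven rule for the original problem. Hence $e(A)+\kappa W(A)\ge\omega\mu-\eta$. If $W(A)\le\lambda W(B)$, then

$$e(A)\ge\omega\big[\mu-\lambda+\lambda\varepsilon_0(1+\ln(\mu/\varepsilon_0))\big]-(1+2\lambda)\eta.$$

As $\mu\to1$ and $\eta\to0$, the right side tends to $\Psi_\lambda(\varepsilon)$.

(ii) Apply Lemma 2 with $\mu=1/\ell$, which exceeds $\varepsilon$, and with $\eta=\varepsilon/2$. Let $\bar n=\bar n(B)$. By (a) and (c),

$$e(A)\ge1-\eta-\kappa W(B)\ge\varepsilon q\rho^2/2.$$

Here $q=1-1/\ell$ and $\rho=\ell-\ln\ell$. ∎

## 6 Implications

On the theoretical side, the posterior probabilities contain everything that a single-stage rule needs. With several stages they do not, because the measurements may also tell how long a doubt will last. Theorems 4 and 5 show that this information is worth a factor of exactly $1+\ell$ in error rate in the worst case. Withholding the scores of rejected classes multiplies the worst-case error rate by about $\ell/2$ more.

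Theorem 2 also bounds the optimum curve from below without computing an optimum rule:

$$e^*(\bar n)\ge\sup_{t>0}\,[\,D(t)-tL\bar n\,].\tag{34}$$

By (8), $1-D(t)$ is the mean of $\sum_{v\in O}c_L(v)/p_L$, a quantity in $[0,1]$ computed by Rule 1. It can be estimated from unlabelled patterns. A designer can thus bound how much any further work on pruning could gain.

On the practical side, Rule 2 is a small change to beam search. It carries a second weight for each survivor, subtracts a common amount at each stage, and stops at a cap. It evaluates no rejected class and makes no forecast of later measurements.

The results have limits. They assume correct scores and compare only with rules that do not backtrack. Optimality holds in the worst case, and ordinary beam search may do better on a particular problem. The exact worst case for survivor-driven rules at a fixed $\varepsilon$ is left open.

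## 7 Conclusion

The tradeoff between error rate and average number of classes has been carried from one rejection step to any number of irrevocable steps. Keeping the most probable classes then gives no guarantee. Subtracting the threshold from the retained weights restores one, uniformly in the numbers of classes and stages. After tuning to the same average number of classes as the optimum rule, the error rate is at most $e^*(1+\ell)$ when all scores are available. It is at most $e^*(1+\ell+\ell^2/2)$ when only the survivors' scores are available. In the worst case, and for rules with the same information, the first bound is exact and the second is asymptotically exact as $e^*\to0$.
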